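# Simultaneously attainable rates in ill-posed inverse problems with an estimated operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $\varphi$ in $r=T\varphi$ from estimators of $r$ and $T$ whose errors obey known moment bounds. For finitely smoothing operators, we consider families of risk bounds indexed by the smoothness $p$ of $\varphi$ and the regularity $q$ of $T$. We give an explicit condition under which a single estimator meets all the bounds in such a family, up to a constant. Under a mild richness assumption on the model, the condition is also necessary. It yields a faster rate than that of Johannes, Van Bellegem and Vanhems when $q>p$ and the operator error dominates. It determines the price of not knowing $p$. It also shows that no estimator can fully exploit both a smooth solution and a regular operator. For general index functions, we prove an upper bound for an estimator that uses neither $p$ nor the index function.

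**Keywords:** inverse problem, Hilbert scale, estimated operator, adaptation, modulus of continuity.

**JEL Classification:** primary C14, secondary C30

## 1 Introduction

Many structural functions in econometrics solve a linear equation

$$r=T\varphi \tag{1.1}$$

in which both $r$ and $T$ must be estimated. In deconvolution, $r$ is the density of a contaminated observation and $T$ describes the measurement error. In instrumental regression, $r=\mathbb E[Y|W]$ and $T\varphi=\mathbb E[\varphi(Z)|W]$. In both cases the inverse of $T$ is typically unbounded.

Johannes, Van Bellegem and Vanhems (2007, 2011), henceforth JVV, treat such problems together. We use the numbering of the 2007 version. They assume that $\varphi$ has smoothness $p$ in a Hilbert scale, and that $T$ is linked to the scale by a concave index function $\kappa$. If $\mathbb E\|\hat r-r\|^2\le\delta$ and $\mathbb E\|\hat T-T\|^4\le\gamma^2$, their Theorem 3.3 bounds the risk in the norm of order $s$ by a multiple of $\zeta(\delta+\gamma)$, where $\zeta$ is determined by $\kappa$. For an $a$-times smoothing operator, the bound in their Theorem 3.4 is

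$$\delta^{(p-s)/(p+a)}+\gamma^{(p-s)/(p+a)}. \tag{1.2}$$

Two questions remain. First, the regularization parameter depends on $\kappa$ and $p$, which are rarely known. Second, the exponent of $\gamma$ is smaller than the one JVV obtain when a diagonalization of $T$ is known.

Later work answers these questions in other models.

- For deterministic errors, Tautenhahn (2008) and Lu, Pereverzev, Shao and Tautenhahn (2010) obtain bounds of the type (1.2), including with a posteriori rules. Harrach, Jahn and Potthast (2020) show that the discrepancy principle can fail in mean square when errors are random.
- Adaptive estimators for Gaussian operator noise are given by Efromovich and Koltchinskii (2001) and, with a known eigenbasis, by Johannes and Schwarz (2013).
- The closest work is Hoffmann and Reiss (2008). In a white noise model, they show that a mapping property of $T$ of higher order can improve the rate in the operator noise. Their bound carries logarithmic factors and requires a restriction tying this order to the smoothness of $\varphi$. We take from them the idea of using such a property.
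- Ghassami, Robins and Rotnitzky (2025) and Baquet and Van Bever (2026) give upper bounds that use the sampling structure of conditional moment models.

To our knowledge, none of these determines which risk bounds are achievable under the moment conditions of JVV. Our main result, Theorem 3.3, does so for finitely smoothing operators. The regularity of $T$ is measured by a number $q\ge-a$, and $q=-a$ is the assumption of JVV. The theorem has three consequences, whose optimality parts require Assumption 2.1 below.

1. Under second moments, the exponent of $\gamma$ in (1.2) can be replaced by
$$\min\Big\{\frac{p-s}{a},\ \frac{(p\vee q)-s}{(p\vee q)+a}\Big\},$$
and by no larger number. This is a strict improvement exactly when $q>p$. No diagonalization of $T$ is needed.
2. When $p$ is unknown, an explicit one-parameter family of bounds is attainable, and no estimator does better. We compute it for all finite moment orders, both for $q=-a$ and for operators at least as regular as every solution considered. In the latter case the operator error causes no adaptation loss.
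3. When the operator error dominates, a target rate can be reached either through smooth solutions or through regular operators. One estimator cannot reach it in both ways, even with bounded errors.

Section 2 introduces the classes. Section 3 states the results, including a version of Theorem 3.3 of JVV that does not require knowledge of $p$ or $\kappa$. Section 4 returns to the two examples. Proofs are in the appendices.

## 2 Hilbert scales

### 2.1 Definition

Let $H$ and $G$ be real separable Hilbert spaces, and let $B\ge I$ be a self-adjoint operator in $H$. Put $\|\phi\|_\nu=\|B^{\nu/2}\phi\|$, and let $H_\nu$ be the corresponding space. In the finitely smoothing case we also use a scale $(G_\nu)$, generated in the same way by an operator $B_G\ge I$ in $G$, with the same notation for its norms. Sobolev spaces on the line or the circle are the standard examples.

We need two classical inequalities (Krein and Petunin (1966), Kato (1961)). For $0\le t\le1$,

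$$\|\phi\|_{(1-t)\nu_0+t\nu_1}\le\|\phi\|_{\nu_0}^{1-t}\|\phi\|_{\nu_1}^{t}. \tag{2.1}$$

If $A:H\to G$ is bounded, $\nu,\nu'\ge0$, and $\|A\phi\|_{\nu'}\le L\|\phi\|_\nu$ on $H_\nu$, then the Heinz–Kato inequality gives

$$\|A\phi\|_{t\nu'}\le\|A\|^{1-t}L^t\|\phi\|_{t\nu},\qquad \phi\in H_{t\nu}. \tag{2.2}$$

### 2.2 Connection to the source conditions

Fix $s\ge0$, $\rho>0$ and $c>0$. All operators $T:H\to G$ below are bounded, and $T_s=TB^{-s/2}$.

**General index function.** An index function is a continuous, strictly increasing map $\kappa$ on $[0,\infty)$ with $\kappa(0)=0$. For $p>s$, let $\mathcal S(p,\kappa)$ be the set of pairs $(T,\varphi)$ such that $\|\varphi\|_p\le\rho$ and

$$c\|\phi\|_{s-p}\le\|\kappa^{1/2}(T_s^*T_s)\phi\|,\qquad\phi\in H. \tag{2.3}$$

This is the left half of the link condition of JVV. Their rate function is defined by $\zeta(\lambda\kappa(\lambda))=\kappa(\lambda)$. It is increasing, and $\zeta(t)/t$ is decreasing.

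**Finitely smoothing case.** Fix $a>0$ and $C\ge c$. For $q\ge-a$, we say that $T$ has *regularity $q$* if

$$c\|\phi\|_\nu\le\|T\phi\|_{\nu+a}\le C\|\phi\|_\nu\qquad\text{for all }\nu\in[-a,q],\ \phi\in H_{\nu\vee0}. \tag{2.4}$$

For $q=-a$ this is the finite smoothing condition of JVV, and the scale on $G$ plays no role. A larger $q$ does not force $T^*T$ to commute with $B$; see Section 4.1. Let $\Theta(p,q)$ be the set of pairs $(T,\varphi)$ with $T$ of regularity $q$ and $\|\varphi\|_p\le\rho$.

The next assumption is used only for lower bounds.

**Assumption 2.1.** *We have $c<C$. There is a linear map $V:H\to G$ with $\|V\phi\|_\nu=\|\phi\|_\nu$ for all $\nu\ge0$ and $\phi\in H_\nu$. There is $\Lambda>1$ such that the spectral projection of $B^{1/2}$ on $[z,\Lambda z]$ is nonzero for every $z\ge1$.*

When $c<C$, it holds for $H=G$ with the Sobolev scale on the line or the circle.

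## 3 Main results

The data $(\hat r,\hat T)$ form a Borel random element of $\mathcal X=G\times\mathcal L(H,G)$, equipped with the norm topology. An estimator is a Borel map from $\mathcal X$ to $H_s$. Given $\delta,\gamma>0$, a law of the data is *admissible* for $(T,\varphi)$ if

$$\mathbb E\,\Psi_1\big(\|\hat r-T\varphi\|^2/\delta\big)\le1,\qquad \mathbb E\,\Psi_2\big(\|\hat T-T\|^2/\gamma\big)\le1. \tag{3.1}$$

Each $\Psi_k:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $\Psi_k(0)=0$ and $\Psi_k(1)=1$. The two errors may be dependent. For $M\ge1$ put

$$u_k(M)=\max\{t:\Psi_k(t)\le M\}.$$

Then $u_k(1)=1$, $u_k$ is nondecreasing, and by convexity $u_k(M)/M$ is nonincreasing.

**Example 3.1.** (i) A moment bound of order $m\ge2$ corresponds to $\Psi(t)=t^{m/2}$ and $u(M)=M^{2/m}$. Theorem 3.3 of JVV uses the orders $m_1=2$ and $m_2=4$.

(ii) Bounded errors correspond to $\Psi(t)=t$ on $[0,1]$ and $\Psi=\infty$ beyond. Then $u\equiv1$.

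For a set $\Theta$ of pairs, let $\mathcal R(\hat\varphi,\Theta)$ be the supremum of $\mathbb E\|\hat\varphi-\varphi\|_s^2$ over $(T,\varphi)\in\Theta$ and all admissible laws. Estimators may use the scales, the fixed constants of Section 2, and $\delta,\gamma,\Psi_1,\Psi_2$.

Consider any family $(\Theta_i)_{i\in I}$ of nonempty subsets of $\mathcal L(H,G)\times H_s$, together with target risks $R_i\in(0,\infty)$. The between-class modulus $\omega_{ij}(x,y)$ is the supremum of $\|\varphi-\varphi'\|_s^2$ over $(T,\varphi)\in\Theta_i$ and $(T',\varphi')\in\Theta_j$ such that

$$\|T\varphi-T'\varphi'\|^2\le x,\qquad\|T-T'\|^2\le y.$$

We set $\sup\emptyset=0$.

The estimator is constructed as follows. A *candidate* is a tuple $(i,T,\varphi,M)$ with $(T,\varphi)\in\Theta_i$ and $M\ge1$. Its *cost* is $MR_i$. It is *compatible* with the data if

$$\|\hat r-T\varphi\|^2<2\delta u_1(M),\qquad\|\hat T-T\|^2<2\gamma u_2(M).$$

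Fix a dense sequence $(\phi_n)$ in $H_s$. Let $\hat\varphi$ be its first member that satisfies

$$\|\phi_n-\varphi\|_s^2\le4MR_i\quad\text{for every compatible candidate }(i,T,\varphi,M). \tag{3.2}$$

**Theorem 3.1.** *(i) If some estimator has risk at most $R_i$ on $\Theta_i$ for every $i$, then*
$$\omega_{ij}\big(\delta u_1(M),\gamma u_2(M)\big)\le4(R_j+MR_i)\qquad\text{for all }i,j\in I,\ M\ge1.$$
*This remains true if only symmetrically distributed errors are allowed.*

*(ii) Suppose that $\inf_iR_i>0$ and*
$$\omega_{ij}\big(8\delta u_1(M),8\gamma u_2(M)\big)\le R_j+MR_i\qquad\text{for all }i,j\in I,\ M\ge1. \tag{3.3}$$
*Then (3.2) defines an estimator, and $\mathcal R(\hat\varphi,\Theta_i)\le12R_i$ for every $i$.*

Part (i) is a constrained risk inequality in the spirit of Brown and Low (1996). The construction in (ii) is related to the method of Lepski (1990). Cai and Low (2005) used between-class moduli to study adaptation for linear functionals in Gaussian noise.

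### 3.1 Risk bound for a general index function

For $v>0$ define

$$\zeta^*_v=\sup_{M\ge1}\Big\{\zeta\big(\delta u_1(M)+\gamma u_2(M)\big)-Mv\Big\}_+ .$$

**Theorem 3.2.** *For every $v>0$ there is an estimator $\hat\varphi_v$, depending on neither $p$ nor $\kappa$, such that for all $p>s$ and all index functions $\kappa$,*
$$\mathcal R\big(\hat\varphi_v,\mathcal S(p,\kappa)\big)\le96\,(1+\rho^2+4\rho^2/c^2)\,(v+\zeta_v^*).$$
*Moreover, $\zeta_v^*\le\kappa\big((\delta+\gamma)/v\big)$, and $\zeta_v^*=0$ whenever $v\ge\zeta(\delta+\gamma)$.*

**Remark 3.1.** (i) The choice $v=\zeta(\delta+\gamma)$ gives the bound of Theorem 3.3 of JVV, with second moments only and without concavity of $\kappa$. The same estimator also carries a guarantee on every other class. Concavity is known to be dispensable for an exact operator (Mathé and Pereverzev (2003)) and in regression (Gupta and Sivananthan (2025)).

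(ii) With $v=(\delta+\gamma)/\alpha$, the bound is at most a multiple of $(\delta+\gamma)/\alpha+\kappa(\alpha)$. This is the usual bound for a fixed regularization parameter $\alpha$. Higher moments reduce $\zeta_v^*$. For bounded errors, $\zeta_v^*\le\zeta(\delta+\gamma)$ for all $v$.

(iii) We prove matching lower bounds only for the finitely smoothing classes considered next.

### 3.2 Risk bounds in the finitely smoothing case

For $z>s$ put $\theta(z)=(z-s)/(z+a)$. Fix $P>s$. For indices $i=(p,q)$ and $j=(p',q')$ in $(s,P]\times[-a,P]$, define

$$\theta_{ij}=\theta(p\wedge p'),\qquad \mu_{ij}=\min\Big\{\frac{(p\vee p')-s}{a},\ \theta\big((p\wedge p')\vee(q\wedge q')\big)\Big\}, \tag{3.4}$$

and

$$W_{ij}(M)=1\wedge\Big\{\big(\delta u_1(M)\big)^{\theta_{ij}}+\big(\gamma u_2(M)\big)^{\mu_{ij}}\Big\}.$$

Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a,s,P,c,C,\rho$ and, for lower bounds, $\Lambda$.

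**Theorem 3.3.** *Let $I\subset(s,P]\times[-a,P]$ be any nonempty set. For $i=(p,q)\in I$, let $\Theta_i=\Theta(p,q)$ and $R_i\in(0,\infty)$. Consider the condition*

$$W_{ij}(R_j/R_i)\le K R_j\qquad\text{for all }i,j\in I\text{ with }R_i\le R_j. \tag{3.5}$$

*(i) If (3.5) holds for some $K$, then there is one estimator with $\mathcal R(\hat\varphi,\Theta_i)\lesssim KR_i$ for all $i\in I$.*

*(ii) Under Assumption 2.1, if some estimator has $\mathcal R(\hat\varphi,\Theta_i)\le R_i$ for all $i\in I$, then (3.5) holds with $K\lesssim1$.*

We first apply the theorem to a single class. Write

$$\mu(p,q)=\min\{(p-s)/a,\ \theta(p\vee q)\}.$$

**Corollary 3.4.** *Let $\delta,\gamma\le1$ and $(p,q)\in(s,P]\times[-a,P]$. For any $\Psi_1,\Psi_2$,*
$$\inf_{\hat\varphi}\mathcal R\big(\hat\varphi,\Theta(p,q)\big)\lesssim\delta^{\theta(p)}+\gamma^{\mu(p,q)}.$$
*Under Assumption 2.1 the reverse inequality also holds.*

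**Remark 3.2.** (i) For $q\le p$ the rate is (1.2). For $q>p$ the exponent of $\gamma$ is strictly larger.

(ii) If $p<a+s$ and $q\ge ap/(a+s-p)$, then $\mu(p,q)=(p-s)/a$. This is the exponent found for a known eigenbasis by Johannes and Schwarz (2013). It is at least the exponent $1\wedge(p-s)/(a+s)$ in Theorem 3.2 of JVV, and exceeds it when $s>0$. Those two results measure the operator error pointwise on the spectrum, whereas we use the operator norm.

(iii) In the remaining cases with $q>p$, the exponent is $\theta(q)$. This is the counterpart, for the errors (3.1), of the improved rate of Hoffmann and Reiss (2008).

We make no computational claim for (3.2). When $p$ and $q\ge p$ are known, however, three convex programs suffice, and they use neither $\delta$ nor $\gamma$:

1. Let $\tilde T$ minimize $\|S-\hat T\|$ over the operators $S$ with $\|S\phi\|_{\nu+a}\le C\|\phi\|_\nu$ for all $\nu\in[0,q]$.
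2. Let $\tilde r$ minimize $\|g-\hat r\|$ over $\|g\|_{p+a}\le C\rho$.
3. Let $\tilde\varphi$ minimize $\|\tilde T\phi-\tilde r\|_{s+a}$ over $\|\phi\|_p\le\rho$.

**Proposition 3.5.** *If $q\ge p>s$ and $(T,\varphi)\in\Theta(p,q)$, then for all data*
$$\|\tilde\varphi-\varphi\|_s\lesssim\|\hat r-T\varphi\|^{\theta(p)}+\|\hat T-T\|^{\mu(p,q)}.$$

Now let $p$ be unknown, and suppose the two errors have moment orders $m_1,m_2\in[2,\infty)$. Put

$$D_m(x,v,p)=1\wedge\big(x^m/v^2\big)^{\theta(p)/(m-2\theta(p))},$$

and

$$F_v(p)=\begin{cases}v+D_{m_1}(\delta,v,p)+D_{m_2}(\gamma,v,p)&\text{if }q=-a,\\[2pt] v+D_{m_1}(\delta,v,p)+\gamma^{\mu(p,P)}&\text{if }q=P.\end{cases}$$

**Corollary 3.6.** *Let $\delta,\gamma\le1$, $\Psi_k(t)=t^{m_k/2}$ and $q\in\{-a,P\}$.*

*(i) For each $v>0$, one estimator has risk $\lesssim F_v(p)$ on $\Theta(p,q)$ for all $p\in(s,P]$.*

*(ii) Under Assumption 2.1, any estimator whose risk on $\Theta(P,q)$ equals $v<\infty$ has risk $\gtrsim F_v(p)$ on $\Theta(p,q)$ for all $p\in(s,P]$.*

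**Remark 3.3.** (i) Under Assumption 2.1, every estimator is therefore matched, up to a constant and simultaneously in $p$, by a member of a one-parameter family.

(ii) For $m_1=2$ and $\alpha=\delta/v$, the terms $v+D_2(\delta,v,p)$ equal $\delta/\alpha+1\wedge\alpha^{(p-s)/(a+s)}$. Thus, with second moments only, no data-driven rule improves the order of the fixed-parameter bound in $\delta$.

(iii) The fourth moment that JVV impose on $\hat T$ does help. Take $q=-a$ and $v=\gamma^{\theta_0}$ with $\theta=\theta(p)<\theta_0<1$. A fixed parameter gives the exponent $\theta(1-\theta_0)/(1-\theta)$ for $\gamma$. The optimal exponent is the strictly larger number $\theta(2-\theta_0)/(2-\theta)$. It is still below $\theta$.

(iv) For $q=P$, the operator term $\gamma^{\mu(p,P)}$ is the same as when $p$ is known, even if $m_2=2$.

Finally, we let both indices vary.

**Corollary 3.7.** *Let $I\subset(s,P]\times[-a,P]$ be nonempty.*

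*(i) Suppose that both errors are bounded, that $\delta,\gamma\le1$, and that $I$ is totally ordered coordinatewise. Then one estimator attains the bound of Corollary 3.4 for every $(p,q)\in I$.*

*(ii) Let Assumption 2.1 hold, let $\Psi_1,\Psi_2$ be arbitrary, and let $\gamma\to0$ with $\delta\le\gamma^{2+s/a}$. Fix $t\in(0,1)$ and put $z_t=(s+at)/(1-t)$. A risk of order $O(\gamma^t)$ is attainable on $\bigcup_{(p,q)\in I}\Theta(p,q)$ if and only if at least one of the following holds:*

- *$p\ge z_t$ for all $(p,q)\in I$;*
- *$q\ge z_t$ and $p\ge s+at$ for all $(p,q)\in I$.*

**Remark 3.4.** Take $q>p$ and $p'>p$, with $\delta$ negligible. Each of $\Theta(p,q)$ and $\Theta(p',-a)$ alone permits a rate faster than $\gamma^{\theta(p)}$. For this pair, however, $\mu_{ij}=\theta(p)$. Under Assumption 2.1, every estimator therefore loses the whole gain on at least one of the two classes. The reason is that a rough component of the solution can be mimicked by an irregular perturbation of the operator.

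## 4 Examples

The lower bounds above range over all laws satisfying (3.1), so a particular sampling scheme may allow faster rates. The upper bounds apply to any scheme satisfying (3.1). We illustrate them with second moments, taking $H=G=L^2[0,1]$ with the periodic Sobolev scale.

### 4.1 Deconvolution with estimated error density and selection

Let $X$ have density $\varphi$ on the circle. A unit is recorded with probability $w(X)$. In that case we observe $Y=X+\varepsilon$ modulo one, where $\varepsilon$ is independent of $X$ and of the selection. The recorded values have sub-density

$$r=T\varphi=f_\varepsilon\star(w\varphi).$$

In general $T^*T$ is not diagonal in the Fourier basis. We estimate $r$ from $n$ independent units by a trigonometric series with about $n^{1/(2(p+a)+1)}$ terms. We let $\hat T$ be any estimator, for instance from a calibration study, with $\mathbb E\|\hat T-T\|^2\le\gamma\le1$.

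**Corollary 4.1.** *Let $q\ge p>s$ and $\|\varphi\|_p\le\rho$. Suppose that the $k$-th Fourier coefficient of $f_\varepsilon$ has modulus of exact order $(1+k^2)^{-a/2}$. Suppose that $w$ is positive and has $\lceil q\vee a\rceil$ continuous periodic derivatives. Then $T$ has regularity $q$ for some $c,C$, and the estimator of Corollary 3.4 satisfies*
$$\mathbb E\|\hat\varphi-\varphi\|_s^2=O\big(n^{-2(p-s)/(2(p+a)+1)}+\gamma^{\mu(p,q)}\big).$$

**Remark 4.1.** In the range of Remark 3.2(ii), the second term does not affect the order once $\gamma=O(n^{-2a/(2(p+a)+1)})$. The bound (1.2) requires $\gamma=O(n^{-2(p+a)/(2(p+a)+1)})$ for the same conclusion.

### 4.2 Nonparametric instrumental regression

Let $Y=\varphi(Z)+U$ with $\mathbb E[U|W]=0$, where $Z$ and $W$ are uniform on $[0,1]$. Let $T$ be the conditional expectation operator. Suppose that first-stage estimators of any kind satisfy

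$$\mathbb E\|\hat r-r\|^2=O\big(n^{-2(p+a)/(2(p+a)+1)}\big),\qquad\mathbb E\|\hat T-T\|^2=O\big(n^{-2\tau/(2\tau+1)}\big).$$

**Corollary 4.2.** *Suppose that $(T,\varphi)\in\Theta(p,q)$ with $s<p<a+s$ and $q\ge ap/(a+s-p)$. If $\tau\ge a/(2p+1)$, the estimator of Corollary 3.4 satisfies*
$$\mathbb E\|\hat\varphi-\varphi\|_s^2=O\big(n^{-2(p-s)/(2(p+a)+1)}\big).$$

**Remark 4.2.** Without the additional regularity of $T$, Remark 4.5 of JVV requires $\tau>p+a$. Specific sieve estimators reach this rate for $s=0$ by other arguments (Chen and Reiss (2011)). The corollary uses only the error levels of the first stage.

## A Proofs of Section 3

**Proof of Theorem 3.1.** (i) Take $(T,\varphi)\in\Theta_i$ and $(T',\varphi')\in\Theta_j$ as in the definition of $\omega_{ij}(\delta u_1(M),\gamma u_2(M))$. Put $\chi=(T\varphi,T)$ and $\chi'=(T'\varphi',T')$.

The point mass at $\chi'$ is admissible for $(T',\varphi')$. Hence $\|\hat\varphi(\chi')-\varphi'\|_s^2\le R_j$.

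Now consider the law with mass $1/(2M)$ at each of $\chi\pm(\chi'-\chi)$ and the remaining mass at $\chi$. Its errors are symmetric. It is admissible for $(T,\varphi)$, because $\Psi_k(u_k(M))\le M$. Hence $\|\hat\varphi(\chi')-\varphi\|_s^2\le2MR_i$.

Together these give $\|\varphi-\varphi'\|_s^2\le2R_j+4MR_i$.

(ii) Let $(i,T,\varphi,M)$ and $(j,T',\varphi',M')$ be compatible with the same data, where $M\ge M'$. The triangle inequality gives $\|T\varphi-T'\varphi'\|^2\le8\delta u_1(M)$ and $\|T-T'\|^2\le8\gamma u_2(M)$. By (3.3),

$$\|\varphi-\varphi'\|_s^2\le R_j+MR_i\le M'R_j+MR_i. \tag{A.1}$$

If no candidate is compatible, $\phi_1$ satisfies (3.2). Otherwise, choose a compatible candidate whose cost is at most twice the infimum of the compatible costs, and call its solution $\varphi_0$. By (A.1), $\|\varphi_0-\varphi\|_s^2\le3MR_i$ for every compatible candidate. Thus any $\phi_n$ within distance $(2-\sqrt3)(\inf_iR_i)^{1/2}$ of $\varphi_0$ satisfies (3.2), and $\hat\varphi$ is well defined.

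The data compatible with a given candidate form an open set. So the data for which a given $\phi_n$ satisfies (3.2) form a closed set, and $\hat\varphi$ is Borel.

Let $(T,\varphi)\in\Theta_i$ be the true pair, and put

$$N=\max\big\{1,\ \Psi_1(\|\hat r-T\varphi\|^2/\delta),\ \Psi_2(\|\hat T-T\|^2/\gamma)\big\}.$$

Then $\mathbb EN\le3$, and $(i,T,\varphi,N)$ is almost surely compatible. By (3.2), $\|\hat\varphi-\varphi\|_s^2\le4NR_i$. Taking expectations finishes the proof. □

In the next proofs, $(T,\varphi)$ and $(T',\varphi')$ are two pairs as in the definition of $\omega_{ij}(x,y)$. They have smoothness indices $p\le p'$, which is no restriction since $\omega_{ij}=\omega_{ji}$. Put $h=\varphi-\varphi'$ and $g=T\varphi-T'\varphi'$. Then

$$Th=g+(T'-T)\varphi',\qquad\|Th\|\le\sqrt x+\rho\sqrt y,\qquad\|h\|_p\le2\rho. \tag{A.2}$$

**Lemma A.1.** *For the classes $\mathcal S(p,\kappa)$ and $\mathcal S(p',\kappa')$ with $p\le p'$, and for $x,y>0$,*
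$$\omega_{ij}(x,y)\le K_0\,\zeta(x+y),\qquad K_0=1+\rho^2+4\rho^2/c^2,$$
*where $\zeta$ is the rate function of $\kappa$.*

*Proof.* Let $f=B^{s/2}h$, and let $\Pi$ be the spectral projection of $T_s^*T_s$ on $[0,\lambda]$. Then $\|f-\Pi f\|^2\le\|Th\|^2/\lambda$. By (2.3),

$$\|\Pi f\|^2=\langle\Pi f,f\rangle\le\|\Pi f\|_{s-p}\|h\|_p\le c^{-1}\kappa(\lambda)^{1/2}\|\Pi f\|\,\|h\|_p .$$

Using (A.2), we obtain

$$\|h\|_s^2\le(1+\rho^2)(x+y)/\lambda+4\rho^2\kappa(\lambda)/c^2.$$

Choose $\lambda$ with $\lambda\kappa(\lambda)=x+y$. □

**Proof of Theorem 3.2.** Put $\sigma=\delta+\gamma$. Since $u_k(M)\le M$,

$$\zeta\big(\delta u_1(M)+\gamma u_2(M)\big)\le\zeta(M\sigma)\le M\zeta(\sigma).$$

Hence $\zeta_v^*=0$ if $v\ge\zeta(\sigma)$. Next write $M\sigma=\lambda\kappa(\lambda)$, so that $\zeta(M\sigma)=\kappa(\lambda)=M\sigma/\lambda$. This is at most $\kappa(\sigma/v)$ if $\lambda\le\sigma/v$, and at most $Mv$ otherwise. Hence $\zeta_v^*\le\kappa(\sigma/v)<\infty$.

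Let $I$ index all nonempty classes $\mathcal S(p,\kappa)$, and set $R_i=8K_0(v+\zeta^*_{v,i})$. By Lemma A.1 and $\zeta(8t)\le8\zeta(t)$, the left side of (3.3) is at most $8K_0(\zeta^*_{v,k}+Mv)$ for some $k\in\{i,j\}$. In either case this is at most $R_j+MR_i$. Apply Theorem 3.1(ii). □

**Lemma A.2.** *Let $p,q>s$ and $\mu=\min\{(p-s)/a,\theta(q)\}$. Let $\Delta:H\to G$ be bounded, with $\|\Delta\phi\|_{\nu+a}\le2C\|\phi\|_\nu$ for all $\nu\in[s,q]$. Then*
$$\|\Delta\phi\|_{s+a}\le\|\Delta\|^\mu(2C)^{1-\mu}\|\phi\|_p,\qquad\phi\in H_p.$$

*Proof.* Since $0<\mu\le\theta(q)$, there is $\nu\in(s,q]$ with $\theta(\nu)=\mu$. Then $(1-\mu)(\nu+a)=s+a$, and $(1-\mu)\nu=s+\mu a\le p$. Apply (2.2) with $\nu'=\nu+a$ and $t=1-\mu$. □

**Lemma A.3.** *For the classes $\Theta(p,q)$ and $\Theta(p',q')$, and for all $x,y>0$,*
$$\omega_{ij}(x,y)\lesssim1\wedge\big(x^{\theta_{ij}}+y^{\mu_{ij}}\big).$$
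*Under Assumption 2.1 the reverse inequality also holds.*

*Proof.* Let $p\le p'$, $q_0=q\wedge q'$ and $\theta=\theta(p)=\theta_{ij}$.

*Upper bound.* We always have $\|h\|_s\le2\rho$.

If $q_0\le p$, then $\mu_{ij}=\theta$. The classical interpolation argument (Natterer (1984)), with (2.4) at $\nu=-a$ and (A.2), gives

$$\|h\|_s\le\|h\|_{-a}^{\theta}\|h\|_p^{1-\theta}\lesssim(\sqrt x+\sqrt y)^{\theta}.$$

If $q_0>p$, both operators satisfy (2.4) for $\nu\in[s,q_0]$. In particular $\|g\|_{p+a}\le2C\rho$, and (2.1) gives $\|g\|_{s+a}\lesssim x^{\theta/2}$. Lemma A.2, applied with the indices $p'$ and $q_0$, gives $\|(T'-T)\varphi'\|_{s+a}\lesssim y^{\mu_{ij}/2}$. By (2.4) at $\nu=s$ and (A.2),

$$c\|h\|_s\le\|Th\|_{s+a}\lesssim x^{\theta/2}+y^{\mu_{ij}/2}.$$

*Lower bound.* By monotonicity, it suffices to prove $\omega_{ij}\gtrsim x^\theta$ for $x\le1$ and $\omega_{ij}\gtrsim y^{\mu_{ij}}$ for $y\le1$.

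For $z\ge1$, choose a unit vector $e_z$ in the spectral subspace of $B^{1/2}$ for $[z,\Lambda z]$. With $L=\Lambda^{P+a}$,

$$L^{-1}z^\nu\le\|e_z\|_\nu\le Lz^\nu\qquad\text{for }|\nu|\le P+a.$$

Let $c_0=(c+C)/2$ and $T_0=c_0VB^{-a/2}$. Then $\|T_0\phi\|_{\nu+a}=c_0\|\phi\|_\nu$ for all $\nu\ge-a$, so $T_0$ has every regularity. Fix $b\in(0,1/2]$ such that

$$2bL\le\rho,\qquad c_0bL\le1,\qquad bL^2\le\frac{C-c}{C+c}.$$

For the term in $x$, take $T=T'=T_0$, $\varphi'=0$ and $\varphi=bz^{-p}e_z$, where $z=x^{-1/(2(p+a))}$. Then $\|\varphi\|_p\le\rho$, $\|T_0\varphi\|^2\le x$ and $\|\varphi\|_s^2\ge(b/L)^2x^\theta$.

For the term in $y$, let $1\le w\le z$ and $0<t\le b$. Define

$$Q\phi=t\langle\phi,e_w\rangle e_z,\qquad T_1=T_0(I-Q),\qquad\varphi'=bw^{-p'}e_w.$$

Assign $T_1$ to a class whose regularity index is $q_0$, and $T_0$ to the other class. If $T'=T_1$, put $\varphi=(I-Q)\varphi'$. If $T=T_1$, put

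$$\varphi=(I-Q)^{-1}\varphi'=\varphi'+\frac{tbw^{-p'}}{1-t\langle e_z,e_w\rangle}\,e_z .$$

In both cases $T\varphi=T'\varphi'$, and $\varphi-\varphi'=\lambda e_z$ with

$$\tfrac12\,tbw^{-p'}\le|\lambda|\le2\,tbw^{-p'}.$$

We use two choices of the parameters, writing $d=p\vee q_0$:

- (a) $w=z=y^{-1/(2a)}$ and $t=b$;
- (b) $w=1$, $z=y^{-1/(2(d+a))}$ and $t=bz^{-d}$.

For both choices and every $\nu\in[-a,q_0]$, the norm of $Q$ for $\|\cdot\|_\nu$ is at most $tL^2(z/w)^\nu\le bL^2$. Hence $T_1$ has regularity $q_0$. Also

$$\|T_1-T_0\|\le c_0tLz^{-a}\le\sqrt y,\qquad\|\varphi'\|_{p'}\le bL,\qquad\|\lambda e_z\|_p\le2b^2L\le bL.$$

So both pairs lie in their classes and satisfy the constraints defining $\omega_{ij}(x,y)$.

Finally, $\|\varphi-\varphi'\|_s\ge|\lambda|z^s/L$. Its square is $\gtrsim y^{(p'-s)/a}$ for choice (a), and $\gtrsim y^{\theta(d)}$ for choice (b). The larger of these two powers is $y^{\mu_{ij}}$. □

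**Proof of Theorem 3.3.** For (ii), apply Theorem 3.1(i) with $M=R_j/R_i$, and then the lower bound in Lemma A.3.

For (i), the case $i=j$ of (3.5) gives $KR_i\ge1\wedge\delta$, so $\inf_iR_i>0$. The exponents in (3.4) lie in $(0,1)$. Hence $W_{ij}(M)$ is nondecreasing and $W_{ij}(M)/M$ is nonincreasing. If $R_i\le R_j$, then for all $M\ge1$,

$$W_{ij}(M)\le W_{ij}(R_j/R_i)\max\{1,MR_i/R_j\}\le K(R_j+MR_i).$$

The same bound holds with $i$ and $j$ exchanged, because $W_{ij}=W_{ji}$ and $R_j+MR_i\le R_i+MR_j$. By Lemma A.3, the left side of (3.3) is $\lesssim W_{ij}(M)$. Theorem 3.1(ii) therefore applies with targets equal to a constant multiple of $KR_i$. □

**Proof of Corollary 3.4.** Take $I=\{(p,q)\}$. Condition (3.5) becomes $1\wedge(\delta^{\theta(p)}+\gamma^{\mu(p,q)})\le KR_i$. □

**Proof of Proposition 3.5.** The minimizers exist by weak compactness and lower semicontinuity, using the weak operator topology for $\tilde T$. Since $T$ and $r=T\varphi$ are feasible,

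$$\|\tilde T-T\|\le2\|\hat T-T\|,\qquad\|\tilde r-r\|\le2\|\hat r-r\|.$$

Lemma A.2 and (2.1) give

$$E_1:=\sup_{\|\phi\|_p\le\rho}\|(\tilde T-T)\phi\|_{s+a}\lesssim\|\hat T-T\|^{\mu(p,q)},\qquad E_2:=\|\tilde r-r\|_{s+a}\lesssim\|\hat r-r\|^{\theta(p)}.$$

By the minimizing property, $\|\tilde T\tilde\varphi-\tilde r\|_{s+a}\le\|\tilde T\varphi-\tilde r\|_{s+a}\le E_1+E_2$. Therefore

$$c\|\tilde\varphi-\varphi\|_s\le\|T\tilde\varphi-r\|_{s+a}\le2(E_1+E_2).\qquad\square$$

**Proof of Corollary 3.6.** Write $\theta=\theta(p)$ and $D=(x^m/v^2)^{\theta/(m-2\theta)}$. Then

$$(xM^{2/m})^\theta=D^{1-2\theta/m}(Mv)^{2\theta/m}\le D+Mv. \tag{A.3}$$

(i) Take the targets $F_v(p)$. Consider two indices with smoothness $p\le p'$, labelled so that $R_i\le R_j$.

If $q=-a$, then $\theta_{ij}=\mu_{ij}=\theta(p)$. By (A.3),

$$W_{ij}(M)\le D_{m_1}(\delta,v,p)+D_{m_2}(\gamma,v,p)+2Mv\le R_j+2MR_i.$$

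If $q=P$, then $\mu_{ij}=\mu(p',P)\ge\mu(p,P)$, so $\gamma^{\mu_{ij}}\le R_i$. Hence

$$W_{ij}(M)\le D_{m_1}(\delta,v,p)+Mv+M\gamma^{\mu_{ij}}\le R_j+2MR_i.$$

In both cases (3.5) holds with $K=3$.

(ii) Corollary 3.4 shows that $v>0$. Let $R$ be the risk on $\Theta(p,q)$, which we may assume finite. The classes are nested, so $R\ge v$. Theorem 3.3(ii), applied to $(P,q)$ and $(p,q)$, gives

$$1\wedge\big(\delta(R/v)^{2/m_1}\big)^{\theta}\lesssim R.$$

Solving for $R$ gives $R\gtrsim D_{m_1}(\delta,v,p)$. The constant is uniform because $m_1/(m_1-2\theta)\le1/(1-\theta(P))$.

If $q=-a$, the same argument gives $R\gtrsim D_{m_2}(\gamma,v,p)$. If $q=P$, Corollary 3.4 gives $R\gtrsim\gamma^{\mu(p,P)}$. □

**Proof of Corollary 3.7.** (i) Take $R_{(p,q)}=\delta^{\theta(p)}+\gamma^{\mu(p,q)}$. If $i=(p,q)\le j=(p',q')$ coordinatewise, then $\theta_{ij}=\theta(p)$ and $\mu_{ij}\ge\mu(p,q)$. Since $u_1=u_2\equiv1$, we get $W_{ij}\le R_i\le R_i\vee R_j$. Thus (3.5) holds with $K=1$.

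(ii) Use equal targets in Theorem 3.3. The rate $\gamma^t$ is then attainable if and only if $\delta^{\theta_{ij}}+\gamma^{\mu_{ij}}=O(\gamma^t)$ uniformly in $i,j$. Note that $\theta(z_t)=t$ and $z_t\ge s+at$.

Suppose the rate is attainable. Then $\mu_{ij}\ge t$ for all $i,j$. The case $i=j$ gives $p\ge s+at$ throughout $I$. If one index had $p<z_t$ and one had $q<z_t$, their pair would have $\mu_{ij}<t$. So one of the two alternatives holds.

Conversely, either alternative gives $\mu_{ij}\ge t$ and

$$\theta_{ij}\ge\theta(s+at)\ge t/(2+s/a).$$

Both terms are then at most $\gamma^t$. □

## B Proofs of Section 4

**Proof of Corollary 4.1.** Let $k_0=\lceil q\vee a\rceil$. By the Leibniz rule, multiplication by $w$ and by $1/w$ is bounded on $H_0$ and on $H_{k_0}$. By (2.2) and duality, both are bounded on $H_\nu$, uniformly for $|\nu|\le k_0$. Also $\|f_\varepsilon\star\phi\|_{\nu+a}$ is of exact order $\|\phi\|_\nu$, uniformly in $\nu$. This proves (2.4).

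In particular $\|r\|_{p+a}\le C\rho$. The series estimator with $J$ terms has integrated variance $O(J/n)$ and squared bias $O(J^{-2(p+a)})$. So we may take $\delta$ of order $n^{-2(p+a)/(2(p+a)+1)}$. Apply Corollary 3.4. □

**Proof of Corollary 4.2.** The condition on $q$ is equivalent to $\theta(q)\ge(p-s)/a$, and it implies $q\ge p$. Hence $\mu(p,q)=(p-s)/a$. The condition on $\tau$ is equivalent to

$$\frac{2\tau}{2\tau+1}\ge\frac{2a}{2(p+a)+1}.$$

Both terms in Corollary 3.4 are therefore of the stated order. □
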